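\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}

\newcommand{\step}[1]{\vspace{.1cm}\noindent{\em #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nin}{N_{\rm in}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Sparse Linear Ensemble Systems and the Number of Individuals
Needed to Control an Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

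\begin{document}
\maketitle

\begin{abstract}
We ask how many linear systems, sharing a sparsity pattern and a control
input, are needed for their average to be controllable. For a pattern with
$n$ states and any number of inputs, this number, when finite, lies between
$\rho$ and $1+\rho\ln n$, where $\rho$ is given by generic ranks of
submatrices of the controllability matrix of a single system. The logarithm
is necessary already for two inputs. For reduced, layered, and generically
diagonalizable patterns, the number equals a graph parameter computed by
maximum flow. For general patterns, even with a single input, it can exceed
that parameter by a power of $n$, and computing it is polynomial-time
equivalent to deciding structural output controllability.
\end{abstract}

\section{Introduction}
This paper concerns the number of individuals that it takes to make an average
controllable. The individuals are linear time-invariant systems that obey a
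common sparsity pattern and receive a common input. Their free entries are ours
to choose. We seek the smallest population whose average state can be steered
at will, and call its cardinality the {\em ensemble size} of the pattern.
Formal definitions are in Subsection~\ref{ssec:formulation}.

The two ends of the range are understood. One individual suffices exactly when
the pattern is structurally controllable in the sense of Lin~\cite{Lin,SP}.
At the other end are continuum ensembles. Gharesifard and Chen~\cite{GC}
introduced the structural version of Zuazua's averaged
controllability~\cite{Zua}, and found that more patterns qualify than in Lin's
theory. They then proved that an accessible single-input pattern qualifies if
and only if its core, the part that no cycle reaches, has a spanning
path~\cite{CG}. With Neshaei Moghaddam, they recently settled the multi-input
case by a matching condition on the core~\cite{NCG}. These constructions use
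functions with a continuum of values, and do not count individuals. Finite
ensembles with a common pattern were studied in~\cite{Yin}, but with the goal of
steering every member, a task that becomes harder as the population grows. We
have not found the corresponding question for averages in the literature.

The question also bears on continuum ensembles. A control that places the
average on target may leave the individuals far from it; see~\cite{LZ}. The
sparsity pattern can force such dispersion, and we will see that the least
amount it forces is governed by the ensemble size.

Our contributions are as follows. Theorem~\ref{thm:main} determines the ensemble
size of every pattern, up to a logarithmic factor, from the controllability
matrix of one system. It gives the same bounds for the dispersion, and shows
that the factor is needed for the ensemble size when there are two inputs.
Theorem~\ref{thm:exact} gives an exact graph formula for three classes of
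patterns, which include the reduced graphs of~\cite{CG}, layered feedforward
networks, and networks with bidirectional couplings. The formula is a natural
candidate for all patterns, since it correctly decides whether the ensemble size
is one and whether it is finite. Theorem~\ref{thm:gap} shows that it can
nevertheless be off by a power of the dimension. Finally,
Theorem~\ref{thm:soc} shows that the exact computation for general patterns is
equivalent to the structural output controllability problem of Murota and
Poljak~\cite{MP}.

Several of our tools are classical. The bound in Theorem~\ref{thm:main} is
modeled on Edmonds' formula for covering a matroid by independent
sets~\cite{Edm}, and its logarithm arises as in greedy set covering~\cite{Lov}.
Disjoint walks in a time-expanded graph were used to bound generic ranks
in~\cite{MP,Pol}, where it was also shown that such bounds need not be attained.

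We fix notation below. Section~\ref{sec:main} sets up the problem and states the
results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:concl}
concludes.

\vspace{.1cm}
\noindent{\bf Notations.}

\step{Graphs.} We write $\G_{n,m}$ for the set of digraphs $G=(V,E)$, self-loops
allowed, in which $V$ consists of a set $V_\alpha$ of $n\geq1$ {\em state nodes}
and a set $V_\beta=\{\beta_1,\ldots,\beta_m\}$ of {\em input nodes} without
in-neighbors. The set of in-neighbors of nodes in $X\subseteq V_\alpha$ is
$\Nin(X)$. An {\em input walk} is a walk from an input node to a state node, and
$G$ is {\em accessible} if an input walk ends at every state node.

The {\em type} of an input walk is the pair formed by its starting node and its
length. The set of types is $\Gamma:=V_\beta\times\{1,2,\ldots\}$; when $m=1$, we
identify types with lengths. A walk {\em visits} $(v,t)$ if it is at the node $v$
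exactly $t$ steps before its end, and we call $t$ the {\em lag}. A family of
input walks is {\em collision-free} if no pair $(v,t)$ with $v\in V_\alpha$ is
visited by two of them. For instance, the initial segments of a path are
collision-free.

\step{Miscellanies.} A property of finitely many real parameters is
{\em generic} if it holds outside a proper algebraic subset. A matrix with
finitely many rows and polynomial entries attains its maximal rank generically.
Vectors carry the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We set
$\inf\varnothing:=\infty$ and $k/0:=\infty$ for $k>0$.

\section{Problem Formulation and Main Results}\label{sec:main}
\subsection{Problem formulation}\label{ssec:formulation}
Let $(\Sigma,\mu)$ be a probability space, finite or not, and let
$A:\Sigma\to\R^{n\times n}$ and $B:\Sigma\to\R^{n\times m}$ be bounded and
measurable. The ensemble and its average are given by
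\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),
\qquad \bar x(t):=\int_\Sigma x(t,\sigma)\,\mathrm{d}\mu .
\end{equation}
The ensemble is {\bf averaged controllable} if, from any bounded measurable
initial profile and in any positive time, an integrable input can bring $\bar x$
to any point of $\R^n$. We use the following test; see~\cite{Zua}
and~\cite[Lemma~2.2]{NCG}.

\begin{Lemma}\label{lem:zuazua}
The ensemble~\eqref{eq:system} is averaged controllable if and only if the matrix
$\int_\Sigma[B,AB,A^2B,\cdots]\,\mathrm{d}\mu$ has rank $n$.
\end{Lemma}

Let $G\in\G_{n,m}$. A {\bf weighting} $\theta\in\R^E$ defines a constant pair
$(A,B)$: the entry of $[A,B]$ in row $v$ and column $v'$ is the weight of the edge
from $v'$ to $v$, and is zero if there is no such edge. An ensemble is
{\bf compliant} with $G$ if each $(A(\sigma),B(\sigma))$ comes from a weighting
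$\theta_\sigma$.

Let $h_v(\theta)\in\R^\Gamma$ be row $v$ of $[B,AB,A^2B,\cdots]$. Its entry at a
given type is the sum, over the input walks of that type ending at $v$, of the
products of their edge weights. When convenient, we record length by powers of a
variable $w$, and identify $h_v(\theta)$ with row $v$ of $w(I-wA)^{-1}B$. We let
$$R_X(\theta):=\spn\{h_v(\theta)\mid v\in X\}.$$

\begin{Definition}
The {\bf ensemble size} $\eta(G)$ is the least $N$ for which there is an averaged
controllable ensemble compliant with $G$ and having $|\Sigma|=N$. The
{\bf spread} $\gamma(G)$ is the infimum, over all averaged controllable compliant
ensembles on all probability spaces, of
\begin{equation}\label{eq:spread}
\sup_{\|x^*\|=1}\ \inf_u\left\{\int_\Sigma\|x(1,\sigma)\|^2\,\mathrm{d}\mu
\ \Big|\ x(0,\cdot)=0,\ \bar x(1)=x^*\right\}.
\end{equation}
\end{Definition}

Thus $\gamma(G)-1$ is the least variance of the individuals that must be accepted
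for the worst unit target. For finite $\Sigma$, the masses of $\mu$ can be
absorbed into $B$, and individuals with $B=0$ can be added. Hence
$\eta(G)\leq N$ if and only if the $n$ vectors
$\sum_{\sigma=1}^N h_v(\theta_\sigma)$ are linearly independent for some, and
then for generic, $\theta_1,\ldots,\theta_N$.

\subsection{Main results}
Our first result compares $\eta$ and $\gamma$ with a quantity that involves only
one system.

\begin{Definition}
For $X\subseteq V_\alpha$ and a finite set $J\subset\Gamma$, let $r(X,J)$ be the
generic rank of the matrix obtained from $[B,AB,A^2B,\cdots]$ by keeping the rows
in $X$ and deleting the columns in $J$. The {\bf load} of $G$ is
$$\rho(G):=\max_{|J|<|X|}\ \frac{|X|-|J|}{r(X,J)}\ \in[1,\infty].$$
\end{Definition}

Informally, a column is shared by the whole population and can serve only one
state. The other $|X|-|J|$ states must be divided among the individuals, each of
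which can serve at most $r(X,J)$ of them.

\begin{Theorem}\label{thm:main}
Let $G\in\G_{n,m}$. Either $\rho(G)$, $\gamma(G)$, and $\eta(G)$ are all
infinite, or
\begin{equation}\label{eq:main}
\rho(G)\leq\gamma(G)\leq\eta(G)\leq\min\{n,\ 1+\rho(G)\ln n\}.
\end{equation}
Moreover, for arbitrarily large $n$, there is an acyclic $G\in\G_{n,2}$ with
$\rho(G)\leq4$ and $\eta(G)>\frac16\log_2n$.
\end{Theorem}

The finite alternative is exactly the structural averaged controllability
characterized in~\cite{CG,NCG}. Indeed, an averaged controllable continuum
ensemble makes $\gamma(G)$ finite. Conversely, let $\Sigma$ be a manifold of
positive dimension, and let the support of $\mu$ contain a nonempty open set.
Given finitely many pairs $(A_i,B_i)$, choose bump functions $\psi_i$ with
disjoint supports, and bump functions $\varphi_i$ of integral one supported where
$\psi_i=1$. For the continuous pair $(\sum\psi_iA_i,\sum\varphi_iB_i)$, the matrix
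in Lemma~\ref{lem:zuazua} is the sum of the individual controllability matrices.

We next introduce a purely graphical counterpart of the load.

\begin{Definition}
A {\bf routing} of $G$ is a family of $n$ input walks of pairwise distinct types,
one ending at each state node. Its congestion is the largest number of these
walks that visit the same pair $(v,t)$, with $v\in V_\alpha$. The
{\bf congestion} $\kappa(G)$ is the least congestion of a routing.
\end{Definition}

\begin{Definition}\label{def:classes}
A pattern $G\in\G_{n,m}$ is
\begin{enumerate}
\item {\bf reduced}~\cite{CG} if $m=1$ and $G$ consists of a path from the input
node, called the core, together with disjoint pieces. Each piece is a cycle with
outward directed trees attached to it, and is entered by a single edge, which goes
from the core to the cycle;
\item {\bf layered} if its nodes can be given integer levels so that every edge
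raises the level by one;
\item {\bf generically diagonalizable}~\cite{ZFD} if some family of disjoint
cycles covers $k$ nodes, where $k$ is the largest number of edges between state
nodes having distinct heads and distinct tails.
\end{enumerate}
\end{Definition}

The third class contains every pattern in which the edges between state nodes are
bidirectional. In fact, edges with distinct heads and distinct tails form disjoint
cycles and paths, and a path with $j$ edges can then be traded for
$\lceil j/2\rceil$ cycles of length two.

\begin{Theorem}\label{thm:exact}
For every $G\in\G_{n,m}$, the congestion can be computed in polynomial time by
maximum flow, and $\kappa(G)\leq\lceil\rho(G)\rceil$. If $G$ is reduced, layered,
or generically diagonalizable, then
$$\eta(G)=\kappa(G)=\lceil\rho(G)\rceil=\lceil\gamma(G)\rceil .$$
If $G$ is accessible and generically diagonalizable, this number is the least
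integer $N\geq1$ such that
\begin{equation}\label{eq:hall}
|X|\leq N\,|\Nin(X)\cap V_\alpha|+|\Nin(X)\cap V_\beta|
\quad\mbox{for all }X\subseteq V_\alpha .
\end{equation}
\end{Theorem}

\begin{Example}\normalfont
Let one input feed a hub that has a self-loop and $n-1\geq1$ leaves. This reduced
pattern is structurally averaged controllable by~\cite{GC}. All walks to leaves
visit the hub at lag one. Reaching the hub directly, and the leaves by walks of
lengths $2,\ldots,n$, shows that $\kappa=n-1$. The rows of the leaves are
proportional, so $\rho\geq n-1$. Thus exactly $n-1$ individuals are needed, and
even with a continuum of them the least worst-case variance is $n-2$.\hfill\qed
\end{Example}

Outside the three classes, the congestion is right at both ends of the range but
not in between.

\begin{Theorem}\label{thm:gap}
For every $G$, we have $\kappa(G)=1$ if and only if $\eta(G)=1$, and
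$\kappa(G)<\infty$ if and only if $\eta(G)<\infty$. However, each of the following
exists for arbitrarily large $n$:
\begin{enumerate}
\item an acyclic $G\in\G_{n,3}$ with $\kappa(G)=2$ and
$\eta(G)\geq\rho(G)\geq n^{1/8}$;
\item a $G\in\G_{n,1}$ with $\kappa(G)<\infty$ and
$\eta(G)\geq\rho(G)\geq n^{1/24}\kappa(G)$.
\end{enumerate}
\end{Theorem}

A set $X$ of state nodes is {\bf structurally output controllable} if
$r(X,\varnothing)=|X|$. This can be tested in randomized polynomial time by
substituting random weights. The search for a graph criterion goes back
to~\cite{MP}, and we know of no deterministic polynomial-time test.

\begin{Theorem}\label{thm:soc}
The following problems are polynomial-time equivalent:
(i) given $G$ and $N$, decide whether $\eta(G)\leq N$;
(ii) the same problem for single-input patterns;
(iii) given a pattern with any number of inputs and a set of state nodes, decide
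whether the set is structurally output controllable.
\end{Theorem}

\section{Analyses and Proofs}\label{sec:proof}
Subsections~\ref{ssec:lower}--\ref{ssec:log} prove Theorem~\ref{thm:main}, and
Subsections~\ref{ssec:cuts} and~\ref{ssec:classes} prove Theorem~\ref{thm:exact}.
The last two subsections prove Theorems~\ref{thm:gap} and~\ref{thm:soc}.

\step{Sketch of proof.} The lower bound in~\eqref{eq:main} is a trace estimate.
The upper bounds come from two operations that preserve a sparsity pattern.
Rescaling the states lets us put each individual in charge of its own set of
coordinates. Rescaling time and the inputs lets us treat the space spanned by the
individuals already chosen as if it were a coordinate subspace. Each new
individual then removes a fraction $1/\rho$ of the missing rank.

The examples rest on the identity $fg=gf$ between scalar transfer functions. It
creates linear relations among rows that a count of disjoint walks does not
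detect. In Subsection~\ref{ssec:log}, the relations hold between different
individuals. In Subsection~\ref{ssec:gap}, they hold within one individual, and a
series connection amplifies their effect.\hfill\qed

\subsection{Proof of the lower bound}\label{ssec:lower}
\begin{Proposition}\label{prop:lower}
For every $G\in\G_{n,m}$, we have $\rho(G)\leq\gamma(G)$.
\end{Proposition}

\begin{proof}
Take an averaged controllable compliant ensemble, and a number $c$ larger than its
value~\eqref{eq:spread}. Let $\mathcal H\subseteq L^2(\mu;\R^n)$ be the space of
profiles reachable from zero at time one. Averaging maps the closure of
$\mathcal H$ onto $\R^n$. Its right inverse of least norm is linear and has
squared norm less than $c$. Approximate the images of a basis by elements of
$\mathcal H$, and correct the averages by a matrix close to the identity. This
gives a linear map $z\mapsto u_z$ such that the terminal profile generated by
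$u_z$ has average $z$ and mean square at most $c\|z\|^2$.

For an input $u$, define $\hat u\in\R^\Gamma$ by
$$\hat u(\beta_j,k):=\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}\,u_j(t)\,\mathrm{d}t .$$
Expanding the matrix exponential gives
$x_v(1,\sigma)=\langle h_v(\theta_\sigma),\hat u\rangle$.

Now let $|J|<|X|$. Let $U$ be the space of vectors $z$ supported on $X$ for which
$\hat u_z$ vanishes on $J$. Its dimension $k$ is at least $|X|-|J|$. Define
$F_\sigma:U\to U$ by sending $z$ to the orthogonal projection onto $U$ of the state
$x(1,\sigma)$ generated by $u_z$. This map involves only rows in $X$ and columns
outside $J$, so $\rank F_\sigma\leq r(X,J)$. Also,
$\int F_\sigma\,\mathrm{d}\mu$ is the identity on $U$. Since
$(\tr F)^2\leq(\rank F)\|F\|_F^2$ for any square matrix $F$,
$$
k^2\leq\int_\Sigma(\tr F_\sigma)^2\,\mathrm{d}\mu
\leq r(X,J)\int_\Sigma\|F_\sigma\|_F^2\,\mathrm{d}\mu\leq r(X,J)\,kc .
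$$
Therefore $|X|-|J|\leq c\,r(X,J)$, and $\rho(G)\leq c$.
\end{proof}

\subsection{Dividing the states among the individuals}
Let $r_N(X)$ be the generic dimension of $R_X(\theta_1)+\cdots+R_X(\theta_N)$, with
$r_0(X):=0$. The next result is an exact algebraic criterion, valid for all
patterns.

\begin{Proposition}\label{prop:criterion}
For $G\in\G_{n,m}$ and $N\geq1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\eta(G)\leq N$.
\item[(b)] $r_N(X)\geq|X|$ for all $X\subseteq V_\alpha$.
\item[(c)] There are weightings $\theta_1,\ldots,\theta_N$ and a partition of
$V_\alpha$ into possibly empty sets $X_1,\ldots,X_N$ such that the $n$ vectors
$h_v(\theta_\sigma)$, for $1\leq\sigma\leq N$ and $v\in X_\sigma$, are linearly
independent.
\end{enumerate}
These conditions imply that $\gamma(G)\leq N$.
\end{Proposition}

\begin{proof}
Under (a), the vectors $\sum_\sigma h_v(\theta_\sigma)$, for $v\in X$, are
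independent and lie in $\sum_\sigma R_X(\theta_\sigma)$. This gives (b).

Rado's theorem~\cite{Rado} states that finitely many finite sets of vectors have
linearly independent representatives if and only if any $k$ of the sets span a
space of dimension at least $k$. Apply it to the sets
$\{h_v(\theta_1),\ldots,h_v(\theta_N)\}$, for $v\in V_\alpha$, with generic
weightings. This shows that (b) implies (c).

Assume (c), and let $\mu$ be uniform on $\{1,\ldots,N\}$. The independent vectors
are rows of the controllability matrix of the $N$ systems stacked together. So
there is a linear map $z\mapsto u_z$ for which, starting from zero,
$x_v(1,\sigma)=Nz_v$ whenever $v\in X_\sigma$. Let $\Pi_\sigma$ be the coordinate
projection onto $X_\sigma$, and let $\Delta_\sigma:=\Pi_\sigma+\eps(I-\Pi_\sigma)$.
Replace the pair $(A_\sigma,B_\sigma)$ of individual $\sigma$ with the compliant
pair $(\Delta_\sigma A_\sigma\Delta_\sigma^{-1},\Delta_\sigma B_\sigma)$. Its
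terminal state becomes $(N\Pi_\sigma+O(\eps))z$. The average is then
$(I+O(\eps))z$, and the mean square is $(N+O(\eps))\|z\|^2$. Taking $\eps>0$ small
proves (a), and letting $\eps\to0$ proves that $\gamma(G)\leq N$.
\end{proof}

\subsection{Proof of the upper bound}
We use the passage from a subspace to its initial subspace, familiar from the
theory of Gr\"obner bases.

\begin{Lemma}\label{lem:initial}
Let $W\subset\R^\Gamma$ be a subspace of finite dimension $k$, and let
$X\subseteq V_\alpha$. There are a set $J$ of $k$ types and a weighting $\theta$
such that $\dim(W+R_X(\theta))\geq k+r(X,J)$.
\end{Lemma}

\begin{proof}
Identify $\Gamma$ with the positive integers by $(\beta_i,l)\mapsto m(l-1)+i$. For
$\eps\neq0$, let $\Phi_\eps$ multiply the $j$th coordinate by $\eps^j$. Replacing
$(A,B)$ with $(\eps^mA,\,B\operatorname{diag}(\eps,\ldots,\eps^m))$ applies
$\Phi_\eps$ to every row $h_v$. Hence $\Phi_\eps$ permutes the spaces $R_X(\theta)$.

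Take an echelon basis $\{g_j\}_{j\in J}$ of $W$, in which the first nonzero entry
of $g_j$ is a one in position $j$. As $\eps\to0$, the vector
$\eps^{-j}\Phi_\eps g_j$ tends entrywise to the $j$th unit vector. For generic
$\theta'$, these $k$ unit vectors and $R_X(\theta')$ span a space of dimension
$k+r(X,J)$. This is witnessed by a finite minor, which stays nonzero for small
$\eps$. Thus $\dim(\Phi_\eps W+R_X(\theta'))\geq k+r(X,J)$. Applying
$\Phi_{1/\eps}$ proves the lemma.
\end{proof}

Suppose that $\rho=\rho(G)$ is finite. Fix $X$, and let
$\delta_N:=\max\{0,|X|-r_N(X)\}$. If $\delta_N>0$, apply Lemma~\ref{lem:initial} to
a generic sum of $N$ spaces $R_X(\theta_\sigma)$. It provides a set $J$ with
$|X|-|J|=\delta_N$ and
$$r_{N+1}(X)-r_N(X)\geq r(X,J)\geq\delta_N/\rho .$$
Therefore $\delta_{N+1}\leq(1-1/\rho)\delta_N$ for all $N$. The $\delta_N$ are
integers and $\delta_0\leq n$. It follows that $\delta_n=0$, and that $\delta_N=0$
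whenever $N>\rho\ln n$. By Proposition~\ref{prop:criterion},
$\eta(G)\leq\min\{n,1+\rho\ln n\}$. Propositions~\ref{prop:lower}
and~\ref{prop:criterion} also give $\rho\leq\gamma\leq\eta$ for every $G$, so the
first assertion of Theorem~\ref{thm:main} is proved.

\subsection{Construction of a pattern that needs the logarithm}\label{ssec:log}
Let $S$ be a finite set of nonnegative integers with maximum $a$. The
{\bf filter with taps $S$} consists of a path $z_0\cdots z_a$ and a further node,
its {\em exit}, which receives an edge from $z_s$ for each $s\in S$. We call $z_0$
its {\em entry}. There is one path of length $s+1$ from entry to exit for each
$s\in S$, and the longest one spans the filter.

If a node $v$ has a unique in-neighbor, a {\bf twin} of $v$ is a new node with the
same unique in-neighbor and no out-neighbor. The rows of $v$ and its twins are
multiples of a common vector.

Fix $d\geq2$, and consider monomials in the variables $\xi_0,\ldots,\xi_d$. There
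are $q:=\binom{2d-1}{d}$ of degree $d-1$, and $2q=\binom{2d}{d}\leq4^d$ of degree
$d$. Given integers $s_0,\ldots,s_d\in[16^d,2\cdot16^d)$, put
$t(\prod_i\xi_i^{k_i}):=\sum_ik_is_i$. If the $s_i$ are drawn independently and
uniformly, two distinct monomials have the same value of $t$ with probability at
most $16^{-d}$. We can thus fix the $s_i$ so that $t$ is injective in degree $d$,
and hence in every lower degree.

Let $a:=\max_is_i$. The pattern $G$ is built as follows. The input $\beta_1$ feeds
the entry of the filter with taps $\{s_0,\ldots,s_d\}$. The input $\beta_2$ feeds
its exit $y_0$, which begins a path $y_0\cdots y_{(d-1)a}$. For every monomial
$\fm$ of degree $d-1$, the node $y_{t(\fm)}$ has two twins. Then $G$ is acyclic and
$$16^d\leq n\leq(2d+1)16^d\leq64^d .$$

The walks ending at $y_t$ have types $(\beta_2,t+1)$ and $(\beta_1,t+s_i+2)$. Let
$\Gamma_2$ be the set of types $(\beta_1,t(\fm')+2)$ with $\deg\fm'=d$, and identify
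$\R^{\Gamma_2}$ with the space of forms of degree $d$. To a weighting we associate
the linear form $f=\sum_if_i\xi_i$, where $f_i$ is the weight of the path from
$\beta_1$ to $y_0$ through the tap $s_i$. For $y_{t(\fm)}$ and its twins, the
$\beta_1$-part of the row is then a scalar multiple of the form $f\fm$.

The next result finishes the proof of Theorem~\ref{thm:main}.

\begin{Proposition}
This pattern satisfies $\eta(G)\geq d+1$ and $\rho(G)\leq4$.
\end{Proposition}

\begin{proof}
\step{Part 1: Proof that $\eta(G)\geq d+1$.}
Let $X$ consist of the nodes $y_{t(\fm)}$, with $\deg\fm=d-1$, and their twins. These
$3q$ rows are supported on $3q$ columns, namely $\Gamma_2$ and $q$ types starting at
$\beta_2$. The linear forms of any $d$ weightings have a common zero
$\zeta\in\R^{d+1}\setminus\{0\}$. Evaluating the $\Gamma_2$-part at $\zeta$ is a
nonzero functional that annihilates all $d$ spaces $R_X(\theta_\sigma)$. Hence
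$r_d(X)<|X|$, and Proposition~\ref{prop:criterion} applies.

\step{Part 2: Proof that $\rho(G)\leq4$.}
Take any $X$ and $J$, and write $r:=r(X,J)$. Let $X_2$ be the set of twins in $X$,
and put $X_1:=X\setminus X_2$, $J_2:=J\cap\Gamma_2$, and $J_1:=J\setminus J_2$.

Give weight zero to the edges $z_{s_i}y_0$ and weight one to all others. The row of
$z_i$ is then the unit vector at $(\beta_1,i+1)$, and that of $y_t$ is the unit
vector at $(\beta_2,t+1)$. These types are distinct. They lie outside $\Gamma_2$,
because $t(\fm')\geq2\cdot16^d>a$ in degree $d$. Thus
\begin{equation}\label{eq:X1}
|X_1|-|J_1|\leq r .
\end{equation}

Next, let $P$ be the span of the monomials $\fm$ for which a twin of $y_{t(\fm)}$
lies in $X$. Then $|X_2|\leq2\dim P$. For a linear form $f$, let
$M_f:P\to\R^{\Gamma_2}/\R^{J_2}$ be multiplication by $f$. For a suitable weighting,
its matrix is a submatrix of the one defining $r(X,J)$. Choose $f$ so that the rank
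$r'$ of $M_f$ is maximal; then $r'\leq r$. Let $K:=\ker M_f$.

We use an argument of Flanders~\cite{Fla}. If $M_{\xi_i}g\notin\im M_f$ for some
$g\in K$, then $M_{f+\eps\xi_i}$ has rank greater than $r'$ for small $\eps\neq0$,
which is impossible. Hence
$$\xi_iK\subseteq W:=fP+\R^{J_2}\quad\mbox{for all }i,
\qquad\mbox{and}\qquad\dim W=r'+|J_2| .$$
In the lexicographic order, a space of forms has as many leading monomials as its
dimension. If $\fm$ is a leading monomial of $K$, each $\xi_i\fm$ is a leading
monomial of $W$. Give the pair $(\fm,\xi_i\fm)$ a mass equal to the exponent of
$\xi_i$ in $\xi_i\fm$. Each $\fm$ sends total mass $(d-1)+(d+1)=2d$, and each
monomial of degree $d$ receives at most $d$. Therefore $\dim W\geq2\dim K$, that is,
$r'+|J_2|\geq2(\dim P-r')$. We obtain $|X_2|-|J_2|\leq3r$. Adding~\eqref{eq:X1}
yields $|X|-|J|\leq4r$.
\end{proof}

\subsection{Routings and cuts}\label{ssec:cuts}
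A {\bf cut} of $X\subseteq V_\alpha$ is a pair of finite sets $J\subset\Gamma$ and
$Z\subset V_\alpha\times\{0,1,\ldots\}$ such that every input walk ending in $X$ has
its type in $J$ or visits an element of $Z$.

\begin{Lemma}\label{lem:cut}
For an integer $N\geq1$, we have $\kappa(G)\leq N$ if and only if
$|X|\leq|J|+N|Z|$ for every $X$ and every cut $(J,Z)$ of $X$. In that case, some
routing of congestion at most $N$ uses only walks of length at most $n^2$.
\end{Lemma}

\begin{proof}
Counting the walks of a routing that end in $X$ gives the inequality.

Conversely, assume the inequalities. Then $G$ is accessible, since otherwise some
node would have the empty cut. Form the network with vertices $(v,t)$, for $v\in V$
and $0\leq t\leq n^2$, and an uncapacitated arc from $(v',t+1)$ to $(v,t)$ for every
edge $v'v$. The vertices $(\beta_j,t)$, with $t\geq1$, are sources of capacity one.
The vertices $(v,t)$, with $v\in V_\alpha$, have capacity $N$, and each such $(v,0)$
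is joined to a sink by an arc of capacity one. An integral flow of value $n$
decomposes into a routing of the required kind.

If there is no such flow, the max-flow min-cut theorem provides $X$, $J$, and $Z$
with $|J|+N|Z|<|X|$, such that $(J,Z)$ meets all input walks to $X$ of length at
most $n^2$. Since $|J|+|Z|<n$, one of the intervals $(in,(i+1)n]$, for $0\leq i<n$,
contains the second coordinate of no element of $J\cup Z$. Suppose that a longer
input walk to $X$ avoids $Z$. Keep its last $in$ steps, and replace the rest with a
path from an input node, of length between $1$ and $n$. The new walk has length at
most $n^2$ and avoids both $J$ and $Z$, which is impossible. So $(J,Z)$ is a cut of
$X$, contrary to the assumption.
\end{proof}

Every routing has congestion at most $n$, so $n$ maximum flow computations determine
$\kappa(G)$.

Now let $(J,Z)$ be a cut of $X$. Group the walks whose types are not in $J$ according
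to their last visit to $Z$. This expresses each row in $X$, outside the columns $J$,
as a linear combination of the vectors $w^th_v(\theta)$ with $(v,t)\in Z$. Hence
$r(X,J)\leq|Z|$. If $\rho(G)$ is finite, it follows that $|X|-|J|\leq\rho(G)|Z|$.
By Lemma~\ref{lem:cut} and Theorem~\ref{thm:main},
\begin{equation}\label{eq:chain}
\kappa(G)\leq\lceil\rho(G)\rceil\leq\lceil\gamma(G)\rceil\leq\eta(G).
\end{equation}

\subsection{Proof that the congestion is exact for the three classes}\label{ssec:classes}
In view of~\eqref{eq:chain}, we assume that $\kappa(G)\leq N$ and prove that
$\eta(G)\leq N$.

\subsubsection{Reduced patterns}
Each state node $v$ is reached from the input by a unique path, whose length is its
depth $\dep(v)$. Consider a piece whose cycle has length $\ell$ and is entered at the
node $o$. As observed in~\cite{CG}, the input walks to a node of the piece are
obtained from its path by inserting turns around the cycle at $o$. Take generic
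$\theta_1,\ldots,\theta_N$, and let $a_\sigma$ be the product of the weights of
$\theta_\sigma$ on the cycle. Up to nonzero scalars,
$$
h_v(\theta_\sigma)=w^{\dep(v)}\ \mbox{ on the core},\qquad
h_v(\theta_\sigma)=\frac{w^{\dep(v)}}{1-a_\sigma w^\ell}\ \mbox{ on the piece}.
$$
The denominators, over all pieces and all $\sigma$, are pairwise coprime.

Fix $X\subseteq V_\alpha$. Divide its nodes outside the core into classes, according
to the piece and the depth modulo $\ell$. Consider a class with least depth $e$ and
greatest depth $e'$. The piece has nodes of all the depths $e,e+\ell,\ldots,e'$. For
each of these depths that the class misses, add one such node. Doing this for all
classes produces a set $X'\supseteq X$.

Let $J$ consist of the depths of the core nodes in $X$ and, for each class, of the
numbers $e,e+\ell,\ldots,e'-\ell$. Let $Z$ contain the pair $(o,e'-\dep(o))$ for each
class. An input walk to an enlarged class either has length less than $e'$, in which
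case its length is in $J$, or visits this pair. So $(J,Z)$ is a cut of $X'$, and
$|X'|\leq|J|+N|Z|$.

Let $W:=\sum_\sigma R_X(\theta_\sigma)$ and $W':=W+R_{X'}(\theta_1)$. The identity
$$w^k=\frac{w^k}{1-a_1w^\ell}-a_1\frac{w^{k+\ell}}{1-a_1w^\ell}$$
shows that $W'$ contains $w^k$ for all $k\in J$. It also contains
$w^{e'}/(1-a_\sigma w^\ell)$ for each class and each $\sigma$. These $N|Z|$ functions
are independent modulo polynomials: distinct denominators are coprime, and the
exponents $e'$ over a common denominator are distinct modulo $\ell$. Consequently,
$$\dim W+|X'|-|X|\geq\dim W'\geq|J|+N|Z|\geq|X'| .$$
Thus $r_N(X)\geq|X|$, and Proposition~\ref{prop:criterion} applies.

\subsubsection{Layered patterns}
Rows on different levels have disjoint supports. By genericity, it suffices to find,
for each level separately, $N$ weightings that make the summed rows on that level
independent.

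Take a routing of congestion at most $N$, and keep the walks that end on the given
level. They start at distinct input nodes, and each state node lies on at most $N$ of
them. Form a bipartite multigraph with vertices $v^+$ and $v^-$, for $v\in V$, by
joining $v_1^+$ to $v_2^-$ once for each use of an edge $v_1v_2$. For each state node
$v$ on a lower level, add auxiliary edges $v^+v^-$ until both vertices have degree
$N$.

By K\H{o}nig's theorem, the edges of a bipartite multigraph of maximum degree at most
$N$ split into $N$ matchings. Each matching covers every vertex of degree $N$. Its
non-auxiliary edges therefore form node-disjoint paths in $G$ from input nodes to the
given level. Over all $N$ matchings, each state node on that level ends exactly one
path, and each input node starts at most one. Let $\theta_\sigma$ be one on the paths
of the $\sigma$th matching and zero elsewhere. The summed rows on the level are then
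distinct unit vectors.

\subsubsection{Generically diagonalizable patterns}
Output controllability of such patterns is treated in~\cite{ZFD}; we give a direct
argument for the case at hand. A routing of congestion at most $N$ shows that $G$ is
accessible. Looking at the next-to-last nodes of its walks gives~\eqref{eq:hall}. We
show that these two properties imply $\eta(G)\leq N$, which also proves the last
assertion of Theorem~\ref{thm:exact}.

We first recall why the nonzero eigenvalues of a generic accessible pair are
controllable. Suppose that $cA=\lambda c$ and $cB=0$, where $\lambda\neq0$ and $c$ is
a complex row vector with support $X\neq\varnothing$. Then $X\subseteq\Nin(X)$, and
accessibility makes the inclusion strict. The pairs $(\lambda,c)$, with $c$ taken up
to scale, form a family of dimension $|X|$. Each imposes $|\Nin(X)|>|X|$ independent
affine equations on $\theta$, one for each column of $[A,B]$ indexed by $\Nin(X)$.
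Such weightings therefore lie in a proper algebraic subset.

Let $k$ be as in Definition~\ref{def:classes}. Then $\rank A\leq k$. Because disjoint
cycles cover $k$ nodes, the coefficient of $\lambda^{n-k}$ in $\det(\lambda I-A)$ is
generically nonzero. So a generic $A$ has $k$ nonzero eigenvalues, counted with
multiplicity, and $\im A$ is the real invariant subspace associated with them.

Take $N$ generic pairs $(A_\sigma,B_\sigma)$. Their nonzero spectra are disjoint, as
one sees by rescaling the $A_\sigma$. By the Popov--Belevitch--Hautus test, all nonzero
eigenvalues of the stacked system are controllable. Its controllable subspace thus
contains $\bigoplus_\sigma\im A_\sigma$, as well as the image of the stacked input
matrix. Summing the components, we find that the reachable averages include the column
space of
$$[A_1,\ \ldots,\ A_N,\ B_1+\cdots+B_N].$$
The free entries of this matrix are independent parameters. By~\eqref{eq:hall} and
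Hall's marriage theorem, it has generic rank $n$. Theorem~\ref{thm:exact} is proved.

\subsection{Construction of patterns with small congestion and large load}\label{ssec:gap}
We begin with the first assertion of Theorem~\ref{thm:gap}. If $\kappa(G)=1$, then $G$
is accessible and $|\Nin(X)|\geq|X|$ for all $X$. These are the conditions for
structural controllability~\cite{Lin,SP}, so $\eta(G)=1$. Next, let $\kappa(G)$ be
finite. If $r(X,J)=0$, then positive weights show that $(J,\varnothing)$ is a cut of
$X$, whence $|X|\leq|J|$. Thus $\rho(G)$ and $\eta(G)$ are finite. Both converses follow
from~\eqref{eq:chain}.

\subsubsection{A cascade of filters}
Let $S:=\{0,1,4,6\}$ and $Y:=\{4,5,6,7\}$. For numbers $p_s$ that vanish when
$s\notin S$, we have
\begin{equation}\label{eq:four}
[p_{y-x}]_{x\in S,\,y\in Y}=
\begin{bmatrix}
p_4&0&p_6&0\\ 0&p_4&0&p_6\\ p_0&p_1&0&0\\ 0&0&p_0&p_1
\end{bmatrix}.
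\end{equation}
This matrix is always singular, since $(p_0,p_1,-p_4,-p_6)$ annihilates it from the
left. On the other hand, the bijection $\phi:S\to Y$ that sends $0,1,4,6$ to $4,7,5,6$,
respectively, satisfies $\phi(x)-x\in S$.

Fix $L\geq1$, and put $D:=9^L$. Let $\cS$ and $\cY$ be the sets of integers
$\sum_{i<L}x_i9^i$ with all digits in $S$ and in $Y$, respectively. Extend $\phi$
digitwise to a bijection $\cS\to\cY$. Then $\cY\subseteq\cS+\cS\subset[0,2D)$, and we
put $\cZ:=(\cS+\cS)\setminus\cY$.

The {\bf cascade} is the series connection of the filters with taps $9^iS$, for
$i=0,\ldots,L-1$, the exit of each being the entry of the next. For each $s\in\cS$, it
has exactly one path of length $L+s$ from its entry to its exit, and it has no others.
The longest one spans the cascade. Let $c_s$ be the weight of the path of length $L+s$,
with $c_s:=0$ for $s\notin\cS$. For $x\in\cS$, let $\pi_x$ be the path with
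$s=\phi(x)-x$.

\begin{Lemma}\label{lem:cascade}
The matrix $[c_{y-x}]_{x\in\cS,\,y\in\cY}$ has rank at most $3^L$. If each $\pi_x$
reaches the exit at lag $x+t_0$, for a common $t_0$, then no two of these $4^L$ paths
are at the same node at the same lag.
\end{Lemma}

\begin{proof}
Suppose that $x+s=y$, with $x,s\in\cS$ and $y\in\cY$. The numbers $x_i+s_i-y_i$ lie in
$[-7,8]$, and the first nonzero one would be divisible by $9$. So they all vanish. Hence
$c_{y-x}=\prod_ip^{(i)}_{y_i-x_i}$, where $p^{(i)}_s$ is the weight of the path through
the tap $9^is$ of the $i$th filter, or zero if $s\notin S$. The matrix is therefore a
Kronecker product of $L$ matrices of the form~\eqref{eq:four}.

At the entry of the $i$th filter, the lag of $\pi_x$ is $t_0+L-i$ plus the integer with
digits $x_0,\ldots,x_{i-1},\phi(x_i),\ldots,\phi(x_{L-1})$. This determines $x$. At the
node $z_k$ of that filter, if visited, the lag is smaller by $k$, and again determines
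$x$. The same holds at the final exit.
\end{proof}

\subsubsection{Three inputs}
Put $k_0:=D+L+1$. The input $\beta_1$ feeds the entry of the cascade. The input $\beta_2$
feeds its exit $y_0$, which begins a path $y_0\cdots y_{2D}$. Both $\beta_1$ and $\beta_3$
feed the first node of a separate path $q_1\cdots q_{k_0+2D}$. Add one twin of $y_{D+x}$
for each $x\in\cS$, and one twin of $q_{k_0+z}$ for each $z\in\cZ$. The pattern is acyclic,
and $n=O(9^L)$.

\step{Congestion.} Reach the nodes $y_t$ from $\beta_2$ and the nodes $q_t$ from $\beta_3$.
Reach the other nodes of the cascade from $\beta_1$ along its spanning path; these walks
have lengths less than $k_0$. Together, these walks are collision-free. Next, reach the twin
of $q_{k_0+z}$ from $\beta_1$, with length $k_0+z$. Reach the twin of $y_{D+x}$ from
$\beta_1$ through $\pi_x$, with length $k_0+\phi(x)$. By Lemma~\ref{lem:cascade}, this second
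family is collision-free as well. All types are distinct, so $\kappa(G)\leq2$.

\step{Load.} Let $X$ consist of the twins and their originals. Let $J$ consist of the types
$(\beta_2,D+x+1)$, for $x\in\cS$, and the types $(\beta_1,k_0+z)$ and $(\beta_3,k_0+z)$, for
$z\in\cZ$. Then $|X|-|J|=4^L$. Outside $J$, the rows of $q_{k_0+z}$ and its twin vanish.
Those of $y_{D+x}$ and its twin are supported on the types $(\beta_1,k_0+y)$, with $y\in\cY$,
where they are multiples of $(c_{y-x})_{y\in\cY}$. Thus $r(X,J)\leq3^L$ and
$\rho(G)\geq(4/3)^L$.

In particular, $\eta(G)>1$, so $\kappa(G)=2$. Since $(4/3)^8>9$, we have
$\rho(G)\geq n^{1/8}$ for large $L$.

\subsubsection{A single input}
Let the input feed the filter with taps $\{2Dj\mid0\leq j<D\}$. Its exit $q_0$ begins a path
$q_0\cdots q_{2D}$. The node $q_{2D}$ is the entry of the cascade, whose exit $y_0$ begins a
path $y_0\cdots y_D$. We call this graph the {\em trunk}. It has a spanning path, and its
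number of state nodes is $P=O(D^2)$.

Put $\ell:=P+2D+L$. For each $x\in\cS$, let $y_x$ feed a path of $P$ new nodes. For each
$z\in\cZ$, let $q_z$ feed a path of $\ell$ new nodes. We call these paths {\em tails}; there
are $|\cS+\cS|\leq2D$ of them. The last node of each tail feeds $D$ new leaves. Finally, add a
cycle of length $\ell$ through a new node $o$, an edge from the input to $o$, and an edge from
$o$ to the first node of every tail. Then $n=O(9^{3L})$.

Put $k_0:=\ell+3$. A walk through the tap $2Dj$ to a leaf of the tail at $q_z$ has length
$k_0+2Dj+z$. For the tail at $y_x$, the lengths are $k_0+2Dj+x+s$, with $s\in\cS$.

\step{Congestion.} We form a routing out of collision-free families.
\begin{itemize}
\item The trunk is reached along its spanning path, with lengths less than $k_0$.
\item For each $j$, the $j$th leaves of all tails are reached through the tap $2Dj$, using
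$\pi_x$ for the tail at $y_x$. The lengths $k_0+2Dj+z$ and $k_0+2Dj+\phi(x)$ are all distinct.
For fixed $j$, the walks follow a common path until they enter a tail or the cascade, so they
do not collide there. They do not collide in the cascade, by Lemma~\ref{lem:cascade}, nor on
$y_0\cdots y_D$, where the lag determines $x$.
\item The nodes of the cycle form one family, and the nodes of each tail form another. They are
reached through $o$, with enough turns around the cycle to make all lengths in the routing
distinct. Within a family, the lengths are distinct modulo $\ell$, which excludes collisions on
the cycle. On a tail, the lag determines the endpoint.
\end{itemize}
Counting the families gives $\kappa(G)\leq3D+2$.

\step{Load.} Let $X$ be the set of leaves attached to the tails, and let
$J:=\{k_0+2Dj+z\mid0\leq j<D,\ z\in\cZ\}$. Then $|X|-|J|=4^LD$. The walks through $o$ contribute
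to each row a multiple of $w^{P+1}h_o$ or of $w^{\ell+1}h_o$. Outside $J$, the walks through the
trunk contribute nothing for the tail at $q_z$. For the tail at $y_x$, they contribute a multiple
of $(b_jc_{y-x})_{j<D,\,y\in\cY}$, where $b_j$ is the weight of the path through the tap $2Dj$.
Hence $r(X,J)\leq3^L+2$, and
$$\frac{\rho(G)}{\kappa(G)}\geq\frac{4^LD}{(3^L+2)(3D+2)} .$$
Since $(4/3)^{24}>9^3$, this exceeds $n^{1/24}$ for large $L$. Theorem~\ref{thm:gap} is proved.

\subsection{Proof of the equivalence with output controllability}
Problem (ii) of Theorem~\ref{thm:soc} is a special case of (i), so two reductions are needed.

\step{From (i) to (iii).} By Theorem~\ref{thm:main}, we may assume that $N\leq n$. Take $N$
copies of $G$ that share their input nodes. For each $v\in V_\alpha$, add a node $\bar v$ fed by
the $N$ copies of $v$. Its row is $w\sum_\sigma c_{v\sigma}h_v(\theta_\sigma)$, where the
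$c_{v\sigma}$ are the new weights. If $\eta(G)\leq N$, these rows can be made independent with all
$c_{v\sigma}=1$. Conversely, their independence implies condition (b) of
Proposition~\ref{prop:criterion}. So $\eta(G)\leq N$ exactly when the nodes $\bar v$ form a
structurally output controllable set.

\step{From (iii) to (ii).} Let $X_0$ be a nonempty set of state nodes of a pattern $H$. Nodes that
no input reaches have zero rows and do not affect the other rows, so we may assume that $H$ is
accessible. Let $\ell$ be its number of state nodes. Turn the $j$th input node of $H$ into a state
node $o_j$, and place it on a new cycle of length $\ell$. Add a single input node that feeds every
$o_j$. Let $n_1$ be the number of state nodes so far, and put $N:=n_1|X_0|+1$. We obtain $G$ by
letting each node of $X_0$ feed $N-n_1$ new leaves.

Every row of $G$ has the form
$$h_v=\sum_jg_{v,j}(w)\,\frac{b_jw}{1-a_jw^\ell},$$
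where $b_j$ is the weight of the edge from the input to $o_j$, and $a_j$ is the product of the
weights on the $j$th new cycle. If $v$ is a state node of $H$, then $g_v$ is its row in $H$. If $v$
is a leaf fed by $v'$, then $g_v$ is a multiple of $wg_{v'}$. If $v$ is on the $j$th new cycle, then
$g_v$ is a monomial times the $j$th unit vector.

Suppose that $X_0$ is not structurally output controllable in $H$. For the set $X$ of new leaves,
$$r_N(X)\leq N(|X_0|-1)<(N-n_1)|X_0|=|X| ,$$
so $\eta(G)>N$.

Suppose instead that $X_0$ is structurally output controllable. Fix positive weights on $H$ that make
its rows in $X_0$ independent, and use them for all $N$ individuals. Give the new edges weight one,
except that individual $\sigma$ has weight $a_{j\sigma}$ on the cycle edge entering $o_j$. Choose these
numbers positive and distinct, and such that no root of $1-a_{j\sigma}w^\ell$ is a pole of any $g_v$.
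The vectors $g_v$ are nonzero and do not depend on $\sigma$.

Partition the state nodes of $G$ into $N$ sets $X_\sigma$: the $n_1$ old nodes are singletons, and each
of the other $N-n_1$ sets has one leaf for every node of $X_0$. Within each set, the $g_v$ are
independent. Consider a relation $\sum_\sigma\sum_{v\in X_\sigma}c_vh_v(\theta_\sigma)=0$. Taking
residues shows that $\sum_{v\in X_\sigma}c_vg_{v,j}$ vanishes at the $\ell$ roots of
$1-a_{j\sigma}w^\ell$. By Cramer's rule, the numerator of this function is a power of $w$ times a
polynomial of degree less than $\ell$. So the function is zero for all $j$ and $\sigma$, and all $c_v$
vanish. Condition (c) of Proposition~\ref{prop:criterion} now gives $\eta(G)\leq N$.
Theorem~\ref{thm:soc} is proved.

\section{Conclusions}\label{sec:concl}
The number of individuals needed to control an average is determined, up to a logarithmic factor, by
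the load of a single system, and so is the least worst-case mean square of the steered population. For
reduced, layered, and generically diagonalizable patterns, the number is exactly the congestion of the
graph. For general patterns it can be polynomially larger, and computing it is equivalent to deciding
structural output controllability. We have not determined the worst ratio $\eta/\rho$ among single-input
patterns, and we do not expect the exponents in Theorem~\ref{thm:gap} to be optimal.

\end{document}
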